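# A Short Convergence Proof for Distributed Model Predictive Consensus

Claude

*Autonomous unpublished manuscript*

### Abstract

We give a short, self-contained proof of the convergence theorem of Keviczky and Johansson for distributed model predictive control (DMPC) with interrupted consensus negotiations. As in their work, the agents are linear with polyhedral constraints and quadratic costs, all candidate consensus points are reachable admissible equilibria, and subgradients are bounded. The square root of the planned cost contracts at every step, up to the negotiation error. The proof therefore needs neither their cost improvement condition nor a convergence rate for the subgradient method. It covers every run of their algorithm in which the negotiations end. An example shows that the improvement test can prevent a negotiation from ending. Without this test, negotiations always end and the same proof applies.

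## I. Introduction

Agents that must meet at a common output value can choose that value by solving a joint optimal control problem. When their dynamics and constraints are decoupled, they can do so by passing an estimate around a cycle and correcting it with local subgradient steps [2]. In a receding horizon implementation, however, the negotiation is cut short at every sampling time, and the agents steer towards slightly different points. The main theorem of Keviczky and Johansson [1, Theorem 2] states that their algorithm nevertheless drives the agents to the set of consensus equilibria.

The argument in [1], the only one we know for this theorem, has three parts. The exact scheme is first analyzed by a Lyapunov argument. For interrupted negotiations, a strict decrease of the cost is then imposed as a constraint, following the suboptimal MPC approach of [3]. Finally, agreement is obtained from a convergence rate theorem [4], whose growth hypothesis must match the stepsize. The last two parts are combined in a brief sketch.

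We replace this argument by one chain of inequalities, (16) below, under the same reachability and bounded subgradient assumptions. The chain rests on a Lipschitz bound and on the fact that the negotiation error tends to zero. Both are proved here from elementary convexity. No decrease is imposed, no growth hypothesis is made, and the exact scheme becomes the case of zero error. If the strict decrease is granted, as it is in [1], the proof shortens further to the few lines of Remark 2.

The tools are known. Shifting a plan by one step is the standard device of MPC [5], and the Lipschitz bound is a form of Hoffman's error bound [6]. The closest arguments are in [7, Lemmas 3–4] and [8, Lemma 5], where the square root of the optimal cost is shown to be Lipschitz and contracting for regulation to a fixed equilibrium. Our estimate for one negotiation cycle is that of [4]. What we add is to use the Lipschitz bound jointly in the states and the agents' separate targets, which makes the improvement condition redundant. Related consensus schemes appear in [9], [10], where closed-loop guarantees under early stopping are left open.

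Section II states the problem and assumptions, and Section III recalls the algorithm. Section IV contains the proofs. Section V shows that the improvement test can block the algorithm, and Section VI concludes.

## II. Problem Formulation

Agent $i=1,\dots,N$ has dynamics and constraints

$$
x^i_{t+1}=A^ix^i_t+B^iu^i_t,\qquad y^i_t=C^ix^i_t,\qquad x^i_t\in\mathcal X^i,\quad u^i_t\in\mathcal U^i, \tag{1}
$$

where $\mathcal X^i$ and $\mathcal U^i$ are polyhedra. Candidate consensus points form a compact convex set $\Theta\subset\mathbb R^p$.

*Assumption 1 (Equilibria):* For each $i$ and $\theta\in\Theta$, exactly one pair $(x,u)=(x^i_e(\theta),u^i_e(\theta))$ in $\mathcal X^i\times\mathcal U^i$ satisfies

$$
x=A^ix+B^iu,\qquad C^ix=\theta. \tag{2}
$$

These conditions are preserved by convex combinations, so uniqueness makes $x^i_e$ and $u^i_e$ affine on $\Theta$.

Fix a horizon $T\ge1$ and weights $Q^i,R^i\succ0$, and write $\|v\|_Q^2=v^{\mathsf T}Qv$. The cost for agent $i$ of reaching the target $\theta$ from the state $x$ is

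$$
\begin{aligned}
q^i(x,\theta)=\min\quad&\sum_{j=0}^{T-1}\Big(\|\xi_j-x^i_e(\theta)\|^2_{Q^i}+\|\nu_j-u^i_e(\theta)\|^2_{R^i}\Big)\\
\text{subj. to}\quad&\xi_{j+1}=A^i\xi_j+B^i\nu_j\in\mathcal X^i,\quad \nu_j\in\mathcal U^i,\quad 0\le j<T,\\
&\xi_0=x,\quad \xi_T=x^i_e(\theta).
\end{aligned}\tag{3}
$$

We call a feasible sequence $(\xi,\nu)$ a *plan*.

*Problem 1:* Given the states at time $t$, find a minimizer $\theta_t^*$ of

$$
\sum_{i=1}^Nq^i(x^i_t,\theta),\qquad\theta\in\Theta. \tag{4}
$$

Whenever these problems are feasible their minima are attained, since the constraints are closed, $\Theta$ is compact and $R^i\succ0$.

The agents approach Problem 1 by the incremental subgradient method. Let $\mu>0$ and $\theta_t(0)\in\Theta$ be arbitrary. Cycle $k\ge0$ starts at $\vartheta^0_t(k)=\theta_t(k)$, computes

$$
\vartheta^i_t(k)=\mathcal P_\Theta\big[\vartheta^{i-1}_t(k)-\alpha(k)g^i_t(k)\big],\qquad \alpha(k)=\frac1{2\mu(k+1)}, \tag{5}
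$$

for $i=1,\dots,N$, and ends at $\theta_t(k+1)=\vartheta^N_t(k)$. Here $\mathcal P_\Theta$ is the Euclidean projection and $g^i_t(k)$ is a subgradient of $q^i(x^i_t,\cdot)$ at $\vartheta^{i-1}_t(k)$.

*Assumption 2 (Reachability):* At each sampling time, (3) is feasible from $x^i_t$ for every $i$ and every $\theta\in\Theta$.

*Assumption 3 (Bounded Subgradients):* There is $\beta>0$ such that, for all $i,t,k$, we have $\|g^i_t(k)\|\le\beta$, and $q^i(x^i_t,\cdot)$ has a subgradient of norm at most $\beta$ at $\theta_t(k)$.

Assumption 1 is implicit in the problem formulation of [1] and is stated there as (A1). Assumptions 2 and 3 are supplied by Assumptions 2 and 5 of [1], which are likewise used there at every sampling time. We do not need the controllability, observability or interior point conditions of [1].

## III. Negotiation and Receding Horizon Scheme

At time $t$, each agent settles on a target $\theta^i_t$ and applies the first input of its optimal plan in (3). Algorithm 1 of [1] chooses the targets as follows, with a parameter $\epsilon>0$.

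---

**Algorithm 1** [1]. At each sampling time $t$:

1. Measure the states and run (5). Each agent records its latest subiterate and its local cost at that point.
2. Stop as soon as both of the following tests hold.
   - *Accuracy:* a cycle $k$ has been completed with
   $$
   t\,\frac{1+\ln(k+1)}{k+1}\,\frac{N^2\beta^2}{4\mu^2}\le\epsilon. \tag{6}
   $$
   - *Improvement:* the sum of the recorded costs is at most its final value at time $t-1$. This test is void at $t=0$.
3. Each agent takes its latest subiterate as $\theta^i_t$ and applies the corresponding input.

---

Let $k_t$ be the first $k$ satisfying (6). Then $k_t+1\ge tN^2\beta^2/(4\mu^2\epsilon)$, and therefore

$$
\theta^i_t=\vartheta^i_t(k)\ \text{ for some }k=k(i,t)\ge k_t,\qquad\text{where }k_t\to\infty. \tag{7}
$$

This is the only property of the stopping rule that our proof uses.

*Remark 1:* We have corrected two evident slips in the printed pseudocode of [1]: the previous costs must start at $+M$ rather than $-M$, and the flags must be cleared at each sampling time. As in [1], the sampling period is taken to be long enough for the required iterations. A closed-loop trajectory is defined only if every negotiation ends, so the convergence theorem necessarily concerns such runs. Section V shows that, with the improvement test, not every run is of this kind.

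## IV. Stability Analysis

Let $x$ and $u$ denote the stacked states and inputs, and let $Q=\mathbf{diag}(Q^i)$ and $R=\mathbf{diag}(R^i)$. For a list of targets $\eta=(\theta^1,\dots,\theta^N)\in\Theta^N$, let $x_e(\eta)$ and $u_e(\eta)$ be the stacked equilibria. Writing $\bar\theta=(\theta,\dots,\theta)$, the set of consensus equilibria is

$$
\mathcal E=\big\{(x_e(\bar\theta),u_e(\bar\theta),\theta):\theta\in\Theta\big\}. \tag{8}
$$

Call $(x,\eta)$ *feasible* if every agent has a plan, and for such pairs define

$$
W(x,\eta)=\Big(\sum_{i=1}^Nq^i(x^i,\theta^i)\Big)^{1/2}. \tag{9}
$$

Along the closed loop, put $\eta_t=(\theta^1_t,\dots,\theta^N_t)$, $W_t=W(x_t,\eta_t)$ and $\varepsilon_t=\|\eta_t-\bar\theta^*_t\|$. The terms with $j=0$ in (3) give

$$
\|x_t-x_e(\eta_t)\|_Q^2+\|u_t-u_e(\eta_t)\|_R^2\le W_t^2 .
$$

Since $x_e$ and $u_e$ are affine, comparison with the point of $\mathcal E$ belonging to $\theta_t^*$ yields a constant $c$ such that

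$$
\mathbf{dist}\big((x_t,u_t,\theta^i_t),\mathcal E\big)\le c\,(W_t+\varepsilon_t),\qquad i=1,\dots,N. \tag{10}
$$

*Convergence to $\mathcal E$* means that these distances tend to zero.

*Lemma 1:* Under Assumption 1 there are constants $L\ge1$ and $\rho\in[0,1)$ with the following properties.

(a) For any two feasible pairs,

$$
|W(x,\eta)-W(x',\eta')|\le L\big(\|x-x'\|_Q+\|\eta-\eta'\|\big). \tag{11}
$$

(b) If $(x,\eta)$ is feasible and $x^+$ is the next state of the optimal plans, then $(x^+,\eta)$ is feasible and

$$
W(x^+,\eta)\le\rho\,W(x,\eta). \tag{12}
$$

*Proof:* (a) Describe the stacked plans by the vector

$$
z=\big(Q^{1/2}(\xi_j-x_e(\eta)),\ R^{1/2}(\nu_j-u_e(\eta))\big)_{j=0}^{T-1}.
$$

Writing each equality in (3) as two inequalities, we obtain

$$
W(x,\eta)=\min\{\|z\|:Gz\le b(x,\eta)\}
$$

with a fixed matrix $G$ and an affine map $b$. Let $z,z'$ be the minimizers for right-hand sides $b,b'$. By symmetry we may suppose that $\|z\|>\|z'\|$.

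By optimality, $-z$ is a nonnegative combination of the rows of $G$ active at $z$. By Carathéodory's theorem for cones, linearly independent rows suffice. Thus $z=-G_I^{\mathsf T}\lambda$, where $\lambda\ge0$, $G_Iz=b_I$, and the submatrix $G_I$ has full row rank. There are finitely many such submatrices, so $\|\lambda\|\le\kappa\|z\|$ with $\kappa$ depending only on $G$. Hence

$$
\|z\|\big(\|z\|-\|z'\|\big)\le z^{\mathsf T}(z-z')=\lambda^{\mathsf T}(G_Iz'-b_I)\le\lambda^{\mathsf T}(b'_I-b_I)\le\kappa\|z\|\,\|b'-b\|.
$$

Dividing by $\|z\|$ gives (11), because $b$ is affine.

(b) Staying at an equilibrium costs nothing, so $W(x_e(\eta),\eta)=0$, and (11) gives $W(x,\eta)\le L\|x-x_e(\eta)\|_Q$. Delete the first step of the optimal plans and append one step at the equilibrium. This produces plans from $x^+$ and shows that

$$
W(x^+,\eta)^2\le W(x,\eta)^2-\|x-x_e(\eta)\|_Q^2\le(1-L^{-2})\,W(x,\eta)^2 .
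$$

Take $\rho=(1-L^{-2})^{1/2}$. $\square$

### A. Fully Converged Negotiations

The exact case [1, Theorem 1] follows at once, with a geometric rate. It is not needed for the interrupted case.

*Theorem 1:* Let Assumption 1 hold, let Problem 1 be feasible at time $0$, and let all agents use $\theta^i_t=\theta^*_t$. Then Problem 1 remains feasible, and the distances in (10) are at most $c\rho^tW_0$.

*Proof:* By Lemma 1(b), the common target $\theta_t^*$ is still feasible at time $t+1$, and optimality gives $W_{t+1}\le W(x_{t+1},\bar\theta^*_t)\le\rho W_t$. Apply (10) with $\varepsilon_t=0$. $\square$

### B. Interrupted Negotiations

We twice use a standard fact about nonnegative sequences. If $0<s_n\le1$, $\sum_n s_n=\infty$ and $r_n/s_n\to0$, then

$$
a_{n+1}\le(1-s_n)a_n+r_n\ \text{ for all }n\quad\Longrightarrow\quad a_n\to0. \tag{13}
$$

Indeed, for any $\delta>0$ we eventually have $a_{n+1}-\delta\le(1-s_n)(a_n-\delta)$. Every tail of the product $\prod_n(1-s_n)$ is zero, so $\limsup a_n\le\delta$.

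*Proposition 1:* Under Assumptions 1–3, property (7) implies $\varepsilon_t\to0$.

*Proof:* Write $q^i=q^i(x^i_t,\cdot)$ and $q=\sum_iq^i$. Since $\theta-\theta'=C^i(x^i_e(\theta)-x^i_e(\theta'))$, the first term $\|x^i_t-x^i_e(\theta)\|^2_{Q^i}$ in (3) is strongly convex on $\Theta$, with a modulus independent of $t$. The rest of $q^i$ is convex, being a partial minimum of a jointly convex problem. Hence there is $\sigma\in(0,\mu]$, independent of $t$, such that

$$
q(\theta)-q(\theta_t^*)\ge\sigma\|\theta-\theta_t^*\|^2,\qquad\theta\in\Theta. \tag{14}
$$

Consider one cycle and omit $t$ and $k$. The projection is nonexpansive, so

$$
\|\vartheta^i-\vartheta^{i-1}\|\le\alpha\beta. \tag{15}
$$

The subgradient inequalities at $\vartheta^{i-1}$ and at $\vartheta^0$ then give

$$
\begin{aligned}
\|\vartheta^i-\theta^*\|^2-\|\vartheta^{i-1}-\theta^*\|^2
&\le-2\alpha\big(q^i(\vartheta^{i-1})-q^i(\theta^*)\big)+\alpha^2\beta^2\\
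&\le-2\alpha\big(q^i(\vartheta^{0})-q^i(\theta^*)\big)+(2i-1)\alpha^2\beta^2 .
\end{aligned}
$$

Let $d_k$ be the supremum of $\|\theta_t(k)-\theta_t^*\|^2$ over all times $t$ at which $\theta_t(k)$ is computed. It is finite because $\Theta$ is compact. Summing over $i$ and using (14), we find

$$
d_{k+1}\le\big(1-2\sigma\alpha(k)\big)d_k+N^2\beta^2\alpha(k)^2 .
$$

Thus $d_k\to0$ by (13). Finally, (7) and (15) give

$$
\|\theta^i_t-\theta^*_t\|\le\sup_{k\ge k_t}\big(\sqrt{d_k}+N\beta\alpha(k)\big)\to0.\qquad\square
$$

*Theorem 2:* Under Assumptions 1–3, every closed-loop trajectory whose targets satisfy (7) converges to $\mathcal E$. In particular, for any $\mu,\epsilon>0$, this holds for

(i) every run of Algorithm 1 in which all negotiations end;

(ii) every run of Algorithm 1 with the improvement test deleted. In this case negotiation $t$ always ends, after $k_t+1$ cycles.

*Proof:* All pairs below are feasible by Assumption 2. Using in turn (11), the optimality of $\theta^*_{t+1}$, (11) again, and (12), we obtain

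$$
\begin{aligned}
W_{t+1}&\le W(x_{t+1},\bar\theta^*_{t+1})+L\varepsilon_{t+1}\\
&\le W(x_{t+1},\bar\theta^*_{t})+L\varepsilon_{t+1}\\
&\le W(x_{t+1},\eta_t)+L(\varepsilon_t+\varepsilon_{t+1})\\
&\le\rho\,W_t+L(\varepsilon_t+\varepsilon_{t+1}).
\end{aligned}\tag{16}
$$

By Proposition 1, $\varepsilon_t\to0$. Hence $W_t\to0$ by (13) with $s_t=1-\rho$, and (10) completes the proof. $\square$

Part (i) is Theorem 2 of [1]. The constraints hold along the trajectory because each applied input begins a plan. As in [1], the conclusion is convergence to the set $\mathcal E$, and no limit is asserted for $\theta^*_t$.

*Remark 2:* The pseudocode of [1] tests only that the cost does not increase, while the proof there relies on the strict decrease [1, (30)]. With deviations measured from the implemented targets, this reads

$$
W_{t+1}^2-W_t^2\le-\gamma\big(\|(x_t-x_e(\eta_t),\,u_t-u_e(\eta_t))\|\big), \tag{17}
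$$

where $\gamma$ is continuous and strictly increasing with $\gamma(0)=0$. Theorem 2 covers either test. If (17) is granted, even Lemma 1 and Proposition 1 can be omitted. Summing (17) shows that the argument of $\gamma$ tends to zero. The targets at time $t$ are $N$ consecutive subiterates, so (15) gives $\|\theta^i_t-\theta^j_t\|\le N\beta\alpha(k_t)\to0$. As $x_e$ and $u_e$ are affine, these two limits give convergence to $\mathcal E$.

## V. Example of a Blocked Negotiation

Take two integrators $x^i_{t+1}=x^i_t+u^i_t$, $y^i_t=x^i_t$, with $T=1$, $Q^i=R^i=\tfrac12$ and

$$
\Theta=[-2,2],\qquad\mathcal X^i=[-3,3],\qquad\mathcal U^i=[-6,6].
$$

Then $q^i(x,\theta)=(x-\theta)^2$. With $\mu=1$, the update (5) becomes

$$
\vartheta^i_t(k)=\frac{k\,\vartheta^{i-1}_t(k)+x^i_t}{k+1}. \tag{18}
$$

Let $x_0=(-1,1)$ and start each negotiation in $[-1,1]$. All states and subiterates stay in $[-1,1]$, so we may take $\beta=4$. All assumptions of [1] hold, including its growth hypothesis (33). With $\epsilon=16$, the accuracy test reads $t(1+\ln(k+1))\le k+1$.

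At $t=0$ and $t=1$, both tests pass after cycle $0$, in which $\vartheta^i_t(0)=x^i_t$. The cost is zero and neither agent moves. At $t=2$, the accuracy test requires $k\ge1$. By (18), $\vartheta^2_2(k)>-1$ for all $k$, and therefore $\vartheta^1_2(k)>-1$ for all $k\ge1$. From cycle $1$ onward the recorded cost of agent 1 is positive, so the improvement test fails forever and no input is applied.

The proof in [1] notes that a cost-improving plan always exists. Here that plan keeps the old targets, which disagree, and the accuracy test excludes it. The proviso in Theorem 2(i) therefore cannot be removed.

Now delete the improvement test. We have $x^i_{t+1}=\vartheta^i_t(k_t)$, and $\vartheta^1_t(k_t)$ lies between $x^1_t$ and $x^2_t$. Thus (18) gives

$$
|x^1_{t+1}-x^2_{t+1}|\le\frac{|x^1_t-x^2_t|}{k_t+1},
$$

and the agents approach consensus, as Theorem 2(ii) asserts.

## VI. Conclusions

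Under the assumptions of [1], convergence of distributed model predictive consensus follows from one perturbed contraction of the square root of the planned cost. The stopping rule matters only through the fact that the number of negotiation cycles tends to infinity. The cost improvement test plays no part in the proof and can block the algorithm, so it can be removed along with the exchange of cost values that it requires.

## References

[1] T. Keviczky and K. H. Johansson, "A study on distributed model predictive consensus," arXiv:0802.4450, 2008.

[2] B. Johansson, A. Speranzon, M. Johansson, and K. H. Johansson, "On decentralized negotiation of optimal consensus," *Automatica*, vol. 44, pp. 1175–1179, 2008.

[3] P. O. M. Scokaert, D. Q. Mayne, and J. B. Rawlings, "Suboptimal model predictive control (feasibility implies stability)," *IEEE Trans. Automatic Control*, vol. 44, pp. 648–654, 1999.

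[4] A. Nedić and D. P. Bertsekas, "Convergence rate of incremental subgradient algorithms," in *Stochastic Optimization: Algorithms and Applications*, Kluwer, 2001.

[5] D. Q. Mayne, J. B. Rawlings, C. V. Rao, and P. O. M. Scokaert, "Constrained model predictive control: Stability and optimality," *Automatica*, vol. 36, pp. 789–814, 2000.

[6] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Research of the National Bureau of Standards*, vol. 49, pp. 263–265, 1952.

[7] D. Liao-McPherson, T. Skibik, J. Leung, I. Kolmanovsky, and M. M. Nicotra, "An analysis of closed-loop stability for linear model predictive control based on time-distributed optimization," arXiv:2009.12294, 2020.

[8] G. Belgioioso, D. Liao-McPherson, M. Hudoba de Badyn, N. Pelzmann, J. Lygeros, and F. Dörfler, "Stability and robustness of distributed suboptimal model predictive control," arXiv:2211.07341, 2022.

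[9] T. H. Summers and J. Lygeros, "Distributed model predictive consensus via the alternating direction method of multipliers," arXiv:1212.1296, 2012.

[10] N. Bai, T. Liu, Q. Wang, and Z. Duan, "Distributed model predictive control for optimal consensus of constrained heterogeneous multi-agent systems," arXiv:2608.28180, 2026.
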